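# Minimizing regret without randomization: the general case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard strategies for minimizing regret under partial monitoring randomize. If the signals are random and private, the player may try to use their noise instead, but the opponent can withhold that noise or forge it. For every finite game and every signaling structure, we characterize the closed convex sets that are approachable in pure strategies against an opponent who knows the strategy but does not observe the play. This determines exactly when Rustichini's benchmark is attainable without randomization against such an opponent. Whenever a set is approachable in this sense, it is approachable at rate $(\log n/n)^{1/3}$, and the exponent cannot be improved in general.

If the opponent observes the player's actions but not his signals, a Kraft inequality on the entropies of the signals makes randomization unnecessary for every payoff matrix. The inequality is also necessary for this when the opponent has more actions than the player.

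JEL Classification: C73, D81, D83.

Keywords: Regret, Partial Monitoring, Approachability, Pure Strategies.

## 1 Introduction

Hannan [10] proved that a player in a repeated game can do as well, in the long run, as the best reply to the empirical frequency of his opponent's actions. Blackwell [4] derived this from approachability, and Auer, Cesa-Bianchi, Freund and Schapire [2] showed that it is enough to observe one's own payoff. Rustichini [20] treated the general case, in which the player sees only a random signal, and found the benchmark that replaces Hannan's.

Much has been added since. Lugosi, Mannor and Stoltz [17] gave explicit strategies with rates. Perchet [19] characterized the approachable convex sets. Kwon and Perchet [15] obtained the rate $n^{-1/3}$ for polytopes, matching a lower bound of Cesa-Bianchi, Lugosi and Stoltz [5]. Lattimore [16] expressed the regret exponent of each game through an information ratio.

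All these strategies randomize. The usual justification is Cover's argument [6]: an opponent can simulate a pure strategy and prepare a sequence of actions that defeats it. This requires him to know what the player will see, so the argument breaks down when signals are random and private. It does not follow that the player can use his signals as coins. Their law is chosen by the opponent, who may play only actions whose signals are certain. He may even mix such actions so that the signals look random to the player while he himself knows every one of them.

In this paper we determine when randomization is needed. Our main result concerns an opponent who fixes his sequence of actions in advance, knowing the player's strategy. It is a necessary and sufficient condition on the stage game, valid for every signaling structure, and it comes with a rate whose exponent is optimal in the worst case. A second result concerns an opponent who watches the player's actions.

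That sampling noise can sometimes replace Hannan's perturbation is an old observation in compound decision theory; see Van Ryzin [22]. The closest work in game theory is that of Neyman and Okada [18], Gossner and Vieille [9], Gossner and Tomala [8], and Valizadeh and Gohari [21]. They study the value of zero-sum games with limited randomness, where the opponent does not control its source. Forgery has an analogue in the symmetrizability of arbitrarily varying channels (Csiszár and Narayan [7]). We know of no earlier characterization of regret minimization or approachability in pure strategies for general signals. Borrowed techniques are credited where they are used.

## 2 Description of the game

Player I, the opponent, and player II have finite action sets $S$ and $T$, with $|T|\ge2$. In period $n$ they choose $s_n$ and $t_n$. A signal $b_n$ in a finite set $B$ is then drawn with probability $Q(b_n\mid s_n,t_n)$. Player II observes only $t_n$ and $b_n$. His strategy is *pure* if $t_n$ is a function of his past observations.

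The opponent always knows the strategy of player II. We distinguish three kinds of opponent.

- An *informed* opponent observes $t_n$ and $b_n$. This is the opponent of [20], and he can predict every move of a pure strategy.
- A *watching* opponent observes $t_n$ but not $b_n$.
- A *blind* opponent observes neither. He chooses a sequence $(s_n)$, possibly at random.

The payoff is a vector $r(s,t)\in\mathbb R^m$, extended bilinearly to mixed actions. Its average over the first $n$ periods is $\bar r_n$. Norms are Euclidean unless marked otherwise, and logarithms are natural.

A *flag* is an element $f=(f_t)_{t\in T}$ of $\Delta(B)^T$. The flag of $x\in\Delta(S)$ is $xQ$, defined by $(xQ)_t=\sum_sx_sQ(\cdot\mid s,t)$. For a scalar payoff matrix $G$, which player II minimizes, Rustichini's benchmark is

$$\Phi_Q(x)=\max_{x':\,x'Q=xQ}\ \min_{y\in\Delta(T)}x'Gy. \tag{2.1}$$

This function is concave and piecewise linear. The *regret* at $n$ is the average of $G(s_i,t_i)$ over $i\le n$ minus $\Phi_Q(\bar x_n)$, where $\bar x_n$ is the frequency of the opponent's actions.

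Take $r(s,t)=(G(s,t),\delta_s)$ and let $C$ be the hypograph of $\Phi_Q$. The positive part of the regret is then within constant factors of $\operatorname{dist}(\bar r_n,C)$. Minimizing regret is thus a special case of approaching a convex set.

Call a pair $(s,t)$ *noiseless* if $Q(\cdot\mid s,t)$ is concentrated on one signal, and *noisy* otherwise. Let

$$S_t=\{s:(s,t)\text{ is noiseless}\}.$$

**Definition 2.1** A *forgery* of the flag $f$ is a family $\xi=(x_t)_{t\in T}$ such that $x_t\in\Delta(S_t)$ and $(x_tQ)_t=f_t$ for every $t$. Its payoff against $y\in\Delta(T)$ is

$$r(\xi,y)=\sum_ty_t\,r(x_t,t).$$

A forger can use a different mixed action against each $t$ because he can predict $t$. To keep that ability he uses only noiseless actions.

## 3 Minimizing Regret in Pure Strategies: the Main Result

**Theorem 3.1 (Main Result)** *For every finite game, every signaling structure and every nonempty closed convex set $C\subset\mathbb R^m$, the following are equivalent.*

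*(i) Player II has a pure strategy such that $\operatorname{dist}(\bar r_n,C)\to0$ in probability against every fixed sequence $(s_n)$.*

*(ii) For every flag $f$ there is $y\in\Delta(T)$ such that*

$$r(x,y)\in C\quad\text{for every }x\text{ with }xQ=f, \tag{3.1}$$

$$r(\xi,y)\in C\quad\text{for every forgery }\xi\text{ of }f. \tag{3.2}$$

*(iii) There are a pure strategy and a constant $c$ such that, against every blind opponent and for every $N\ge2$,*

$$P\Big(\operatorname{dist}(\bar r_n,C)\le c\,(\log n/n)^{1/3}\ \text{ for all }n\ge N\Big)\ge1-\frac1N .$$

Requirement (3.1) alone is Perchet's condition [19] for approachability with randomization. Without randomization, the same $y$ must also answer every forgery.

For regret, the minimax theorem shows that (3.1) can be met at every flag. So only the flags that can be forged matter.

**Corollary 3.2** *Player II can attain $\Phi_Q$ in pure strategies against blind opponents if and only if, for every flag $f$ that has a forgery, there is $y$ such that*

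$$xGy\le\Phi_Q(x)\qquad\text{and}\qquad\sum_ty_t\,G(x_t,t)\le\Phi_Q\Big(\sum_ty_tx_t\Big)$$

*for every $x$ with $xQ=f$ and every forgery $(x_t)$ of $f$.*

**Corollary 3.3** *Fix $Q$. Against blind opponents, pure and randomized strategies approach the same closed convex sets for all vector payoffs if and only if either some $S_t$ is empty, or all the $S_t$ are the same singleton.*

*Proof.* In the first case there is no forgery. In the second the only forgery is a constant action, which (3.1) already covers. In both cases (ii) reduces to Perchet's condition.

Otherwise there is a nonconstant selection $s(t)\in S_t$. Take $r(s,t)=\delta_{(s,t)}$ and $C=\{x\otimes\bar y:x\in\Delta(S)\}$, with $\bar y$ uniform. Playing $\bar y$ independently approaches $C$. But the forgery $(\delta_{s(t)})$ has payoff outside $C$ against every $y$. ∎

The exponent in (iii) cannot be improved in general. In the game with a costly revealing action of [5], $\Phi_Q$ is Hannan's benchmark, and every randomized strategy has expected regret of order at least $n^{-1/3}$ against some sequence. Appending an independent fair coin to the signal leaves this bound in force and makes (ii) hold.

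A watching opponent learns about the noise as player II uses it, so the amount of noise now matters. Let $H_{st}$ be the entropy of $Q(\cdot\mid s,t)$, and put

$$\kappa_s=\sum_{t\in T}e^{-H_{st}}.$$

**Theorem 3.4** *(a) Suppose that $\kappa_s\le1$ for every $s$. For each $N\ge2$ there is $n_0=O(\sqrt{N\log N})$ with the following property. Let $X:(S\times T\times B)^N\to[0,1]$, and suppose some randomized strategy guarantees $EX\le v$ against informed opponents. Then some pure strategy guarantees $EX\le v+N^{-2}$ against watching opponents, where $X$ is evaluated on periods $n_0+1,\dots,n_0+N$. If $\kappa_s<1$ for every $s$, one can take $n_0=O(\log N)$.*

*In particular, for every $G$, some pure strategy makes the limit superior of the regret at most zero, almost surely, against every watching opponent.*

*(b) Suppose that $\kappa_s>1$ for some $s$ and that $|S|>|T|$. Then there are $G$ and $c>0$ such that every pure strategy has expected regret at least $c$, at all $n$, against some watching opponent.*

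Under the strict inequality, therefore, every bound on expected total regret at horizon $N$ against informed opponents carries over to pure strategies against watching opponents, at an additive cost of $O(\log N)$.

### 3.1 Examples

Take the prediction game of [20], with $S=T=\{1,2\}$ and $G=-\mathrm{Id}$. Under full monitoring the forgery $x_1=\delta_2$, $x_2=\delta_1$ has payoff $0$, while $\Phi_Q\le-1/2$. This is Cover's impossibility result.

In the second example of [20], action 1 reveals $s$ and action 2 returns a fair coin. The function $\Phi_Q$ is unchanged, but $S_2$ is empty, so a pure strategy attains $\Phi_Q$ against blind opponents. Here the less informative structure is strictly better for a player who cannot randomize.

The next example shows that (3.1) and (3.2) must be imposed on the same $y$. Let $T=\{1,2,3\}$.

- The opponent has four actions $(b,i)$, with $b\in\{0,1\}$ and $i\in\{1,2\}$. Action $(b,i)$ produces the signal $b$. It pays $1$ if $t=i$, $-1$ if $t=3-i$, and $0$ if $t=3$.
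- He has a fifth action $*$, which produces a fair coin. It pays $1$ if $t=3$ and $0$ otherwise.

Here $\Phi_Q\equiv0$. At every flag, $(\frac12,\frac12,0)$ satisfies (3.1) and $(0,0,1)$ satisfies (3.2). At the uniform flag, however, (3.1) forces $y_3=0$ and (3.2) forces $y_3=1$. So no pure strategy attains $\Phi_Q$. If $*$ is changed to produce a third signal with any positive probability, then $y=(0,0,1)$ works in Corollary 3.2, and some pure strategy does.

Finally, let $|T|=2$, and let the signal reveal $s$ with probability $p$ and be blank otherwise. For $p=1/2$ we have $\kappa_s=1$. A pure strategy then attains Hannan's benchmark against watching opponents, for every $G$. If $|S|\ge3$, then for each other $p$ there is a $G$ for which pure strategies fail to attain $\Phi_Q$ against them.

## 4 Preliminaries

### 4.1 Rigged games

The main tool is to draw a pure strategy at random from a behavior strategy and then reveal it to the opponent. Revealing it does little harm after histories that he is unlikely to guess. The union bound over his choices is in the spirit of Ahlswede's elimination technique [1].

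Consider $M$ stages of a game with finite sets $\mathcal S,\mathcal T,\mathcal B$ and signal law $Q$. After each stage the opponent observes $o(t)$, where $o$ is either constant or the identity. For each stage $i$ and each $s$, fix a probability $\nu_i(\cdot\mid s)$ on the values of $o$. For a history $\omega=(s_i,t_i,b_i)_{i\le j}$ put

$$p(\omega)=\prod_{i\le j}Q(b_i\mid s_i,t_i),\qquad\nu(\omega)=\prod_{i\le j}\nu_i(o(t_i)\mid s_i).$$

Let $\theta>0$. Suppose that certain histories are declared *safe*, and that each of them satisfies

$$p(\omega)\le\theta\,\nu(\omega). \tag{4.1}$$

Given a behavior strategy $\tau$, the *rigged game* is played by an informed opponent as follows.

- After a safe history the stage is *fair*: the opponent chooses $s$, and then $t$ is drawn from $\tau$.
- After any other history the stage is *rigged*: the opponent chooses $s$, and also chooses $t$ in the support of $\tau$.

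**Lemma 4.1** *Let $X$ be a function of the complete history with values in $[0,1]$, and let $V$ be the largest expectation of $X$ in the rigged game. Put $J=(|\mathcal S|\,|o(\mathcal T)|)^M$. Then some pure strategy guarantees*

$$EX\le V+M\sqrt{\theta\log(2J)}$$

*against every opponent who observes only $o$.*

*Proof.* Let $V(\omega)$ be the value of the rigged game after $\omega$, and put

$$V(\omega;s,t)=\sum_bQ(b\mid s,t)\,V(\omega,s,t,b).$$

Write $h=h(\omega)$ for the history of player II. If $\omega$ is safe, then $\sum_t\tau(t\mid h)V(\omega;s,t)\le V(\omega)$. Otherwise $V(\omega;s,t)\le V(\omega)$ for every $t$ in the support of $\tau(\cdot\mid h)$.

Suppose the pure strategy has been defined for the first $j$ stages. For a *view* $v=(s_i,o_i)_{i\le j}$, let $\Omega(v)$ be the set of histories consistent with $v$ and with that strategy. Let $P(v)=\sum_{\omega\in\Omega(v)}p(\omega)$. Note that $\nu$ depends only on the view.

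Draw an action $t(h)$ from $\tau(\cdot\mid h)$, independently for each $h$ of length $j$, and set

$$\Delta(v,s)=\sum_{\omega\in\Omega(v)\text{ safe}}p(\omega)\Big[V(\omega;s,t(h))-\sum_t\tau(t\mid h)V(\omega;s,t)\Big].$$

Distinct members of $\Omega(v)$ have distinct $h$, so the terms are independent and centered. Each ranges in an interval of length $p(\omega)$. By (4.1) the squared lengths sum to at most $\theta\nu(v)P(v)$. Hoeffding's inequality shows that

$$\Delta(v,s)\le\sqrt{\theta\,\nu(v)P(v)\log(2J)} \tag{4.2}$$

fails with probability at most $(2J)^{-2}$. There are at most $J$ pairs $(v,s)$, so some draw satisfies (4.2) for all of them. Use that draw at stage $j+1$.

It suffices to consider a deterministic opponent $\sigma$. Over the views of length $j$ consistent with $\sigma$, both $P(v)$ and $\nu(v)$ sum to one. By (4.2) and the Cauchy–Schwarz inequality,

$$EV(\omega_{j+1})-EV(\omega_j)\le\sum_v\Delta(v,\sigma(v))\le\sqrt{\theta\log(2J)}.$$

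Summing over $j$ proves the lemma. ∎

### 4.2 Multipliers

**Lemma 4.2** *There is a constant $\Lambda$, depending only on $Q$, with the following property. Let $S'\subset S$, let $c\in[-1,1]^{S'}$, and let $f$ be the flag of an element of $\Delta(S')$. Suppose that $\langle c,x\rangle\le0$ whenever $x\in\Delta(S')$ and $xQ=f$. Then there is $\lambda$ with $\|\lambda\|\le\Lambda$ such that*

$$\langle c,x\rangle\le\langle\lambda,xQ-f\rangle\qquad\text{for all }x\in\Delta(S').$$

*Proof.* Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. The constant does not depend on the right-hand sides. So every $x\in\Delta(S')$ is within $\ell_1$-distance $\Lambda\|xQ-f\|$ of an element of $\Delta(S')$ with flag $f$. Hence

$$\langle c,x\rangle\le\Lambda\|xQ-f\|=\max_{\|\lambda\|\le\Lambda}\langle\lambda,xQ-f\rangle.$$

The minimax theorem gives one $\lambda$ that works for all $x$. ∎

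### 4.3 Two probabilistic facts

A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. This is Ville's inequality.

If $\pi$ is a uniform permutation of $\ell\ge2$ elements, then

$$\operatorname{Var}\sum_ic(i,\pi(i))\le\frac1{\ell-1}\sum_{i,j}c(i,j)^2. \tag{4.3}$$

Indeed, equality holds once the rows and columns of $c$ are centered [12], and centering does not increase the sum of squares.

## 5 Proof of the Main Result

### Outline of the proof

Clearly (iii) implies (i). The rest of the argument has four steps.

i. Section 5.1 shows that (i) implies (ii).

ii. Section 5.2 uses (ii) to construct a behavior strategy that plays in blocks.

iii. Section 5.3 shows that this strategy succeeds even if the opponent controls its lotteries until he has produced $O(\log N)$ noisy periods. Player II need not know when that happens.

iv. Section 5.4 applies Lemma 4.1 and deduces (iii).

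### 5.1 The condition is necessary

Fix a strategy as in (i) and a flag $f$. By dominated convergence, $E\operatorname{dist}(\bar r_n,C)\to0$ against every blind opponent. By convexity, $\operatorname{dist}(E\bar r_n,C)\to0$ as well.

Consider the process in which each $b_n$ is drawn from $f_{t_n}$. Let $\bar y_n$ be the expected frequency of the actions of player II in this process, and let $y$ be a limit point of $(\bar y_n)$.

If $xQ=f$, an opponent who plays $x$ independently in each period generates this process. Then $E\bar r_n=r(x,\bar y_n)$, which gives (3.1).

If $\xi=(x_t)$ is a forgery of $f$, let the opponent draw $s_n$ from $x_{t_n}$. A blind opponent can do this. By induction all earlier pairs were noiseless, so his own draws determine the history of player II, and hence $t_n$. He too generates the process above, and $E\bar r_n=r(\xi,\bar y_n)$. This gives (3.2).

### 5.2 The block strategy

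Assume (ii), and fix a large horizon $N$. Constants in $O(\cdot)$ depend only on the game.

**Scalar payoffs.** Intersect $C$ with the convex hull of the payoffs, which preserves (ii). Rescale so that $\|r\|\le1/2$. Let $U$ be a $1/N$-net of the unit sphere with $|U|\le(3N)^m$. For $u\in U$ put

$$g_u(s,t)=\langle u,r(s,t)\rangle-\max_{z\in C}\langle u,z\rangle .$$

Then $|g_u|\le1$, and for $n\le N$

$$n\operatorname{dist}(\bar r_n,C)\le1+\max_{u\in U}\Big(\sum_{i\le n}g_u(s_i,t_i)\Big)^+. \tag{5.1}$$

**Blocks.** Put

$$\ell=\big\lceil(N/\log N)^{1/3}\big\rceil,\qquad\varepsilon=2/\ell,\qquad M=\lceil N/\ell\rceil .$$

We treat each block of $\ell$ periods as one stage of the game of Section 4.1, with $o$ constant. Thus $\nu\equiv1$ and $J=|S|^{\ell M}$.

Let $q\in(0,1)$ bound every entry of $Q$ that is smaller than $1$. Let $K$ be the least integer such that

$$M\sqrt{q^K\log(2J)}\le N^{-4}. \tag{5.2}$$

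Then $K=O(\log N)$. Declare a history safe if it contains at least $K$ noisy periods. Condition (4.1) holds with $\theta=q^K$.

**Two modes.** Let $B_t=\{b:Q(b\mid s,t)=1\text{ for some }s\}$. A signal outside $B_t$, received after action $t$, is called *unforgeable*. It proves that the period was noisy.

Player II starts in the first mode. He passes to the second after $K$ blocks have contained an unforgeable signal. All blocks of the second mode are therefore fair.

If some $B_t$ is empty, the first mode consists of playing that action for $K$ blocks. These contribute at most $K$ to the sums below, and we ignore them. Apart from this case, each mode is described by a set of flags $\mathcal E$, a set of actions $S'$, and functions $\gamma_u$.

- In the first mode,
$$\mathcal E=\prod_t\Delta(B_t),\qquad S'=\{s:Q(B_t\mid s,t)=1\text{ for all }t\},$$
$$\gamma_u(t,b)=\max\{g_u(s,t):Q(b\mid s,t)=1\}\quad(b\in B_t),$$
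and $\gamma_u(t,b)=0$ for other $b$. An unforgeable signal is *recorded* as a fixed element of $B_t$. Other signals are recorded as they are.
- In the second mode, $\mathcal E=\Delta(B)^T$, $S'=S$ and $\gamma_u=0$. All signals are recorded as they are.

In either mode put

$$\mathcal F=\{xQ:x\in\Delta(S')\}\subset\mathcal E,\qquad\Gamma_u(y,f)=\sum_{t,b}y_tf_t(b)\gamma_u(t,b).$$

**Lemma 5.1** *There are continuous maps $y^0:\mathcal E\to\Delta(T)$, $y^1:\mathcal F\to\Delta(T)$ and $\lambda_u:\mathcal F\to\mathbb R^{T\times B}$, with $\|\lambda_u\|\le\Lambda$, such that for all $u\in U$, $f\in\mathcal E$, $f'\in\mathcal F$ and $x\in\Delta(S')$,*

$$\Gamma_u(y^0(f),f)\le\varepsilon,\qquad\Gamma_u(y^1(f'),f')\le\varepsilon, \tag{5.3}$$

$$g_u(x,y^1(f'))\le\varepsilon+\langle\lambda_u(f'),xQ-f'\rangle. \tag{5.4}$$

*Proof.* For $f\in\mathcal E$ let $y_f$ be given by (ii). In the first mode, $\Gamma_u(y_f,f)$ is the $g_u$-payoff of a forgery of $f$: produce each signal by an action attaining the maximum that defines $\gamma_u$. So $\Gamma_u(y_f,f)\le0$ by (3.2). In the second mode this inequality is trivial.

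For $f\in\mathcal F$, (3.1) and Lemma 4.2 give $\lambda_{u,f}$ of norm at most $\Lambda$ such that $g_u(x,y_f)\le\langle\lambda_{u,f},xQ-f\rangle$ on $\Delta(S')$.

All these inequalities are linear in $(y,\lambda)$ and uniformly Lipschitz in $f$. Cover $\mathcal E$ by finitely many sufficiently small balls, and average the values at their centers by a partition of unity. This gives $y^0$. The same construction on $\mathcal F$, with centers in $\mathcal F$, gives $y^1$ and $\lambda_u$. ∎

**The response to a forecast.** Let $Y=\{y\in\Delta(T):y_t\ge\varepsilon\text{ for all }t\}$. For $y\in Y$ define the inner product

$$\langle\phi,\psi\rangle_y=\sum_ty_t\langle\phi_t,\psi_t\rangle.$$

Given $(y,f)\in Y\times\mathcal E$, let $f'$ be the point of $\mathcal F$ nearest to $f$ in the norm $\|\cdot\|_y$, and put

$$D=\|f-f'\|_y,\qquad\chi=\min\{1,D^2/\varepsilon^2\},$$

$$\Psi(y,f)=\varepsilon\mathbf 1+(1-\varepsilon|T|)\big[(1-\chi)\,y^1(f')+\chi\,y^0(f)\big]\in Y .$$

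Think of $f$ as a forecast of the flag. When it is close to $\mathcal F$, the response guards against both ordinary mixed actions and forgeries. When it is far from $\mathcal F$, the response guards against forgeries only.

Define $2|U|+1$ vectors in $\mathbb R^{T\times B}$, called *tests*:

$$a_u=\varepsilon\,\big(y_t\gamma_u(t,b)\big)_{t,b},\qquad a'_u=\varepsilon\,\lambda_u(f'),\qquad a^*=\alpha\,\frac{\big(y_t(f'_t-f_t)\big)_t}{\max\{D,\varepsilon\}},$$

where $\alpha=1/56$. If $\mathcal F$ is empty, set $\chi=1$ and keep only the tests $a_u$.

The map $\Psi$ and the tests are continuous in $(y,f)$. For large $N$, every test $a$ satisfies $|\langle a,\phi-f\rangle|\le1/2$ for all $\phi\in\mathcal E$.

**The strategy.** Each test $a$ has an account $W_a$, set to zero at the start of each mode. In each block player II does the following.

1. He adds $1$ to every account.

2. By a fixed rule, he selects $(y,f)\in Y\times\mathcal E$ such that
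$$y=\Psi(y,f),\qquad\sum_aW_a\langle a(y,f),\phi-f\rangle\le0\quad\text{for all }\phi\in\mathcal E. \tag{5.5}$$

3. He takes integers $n_t$ with $\sum_tn_t=\ell$ and $|n_t-\ell y_t|\le1$. He plays each $t$ exactly $n_t$ times, in uniformly random order.

4. He computes the empirical distribution $\hat f_t$ of the signals recorded after each action $t$. He multiplies each $W_a$ by $1+Z_a$, where $Z_a=\langle a,\hat f-f\rangle$.

A solution of (5.5) exists by Brouwer's theorem, applied to the map

$$(y,f)\mapsto\Big(\Psi(y,f),\ \operatorname{proj}_{\mathcal E}\big(f+\textstyle\sum_aW_a\,a(y,f)\big)\Big).$$

Since $\ell y_t\ge2$, we have $\ell y_t/2\le n_t\le2\ell y_t$.

Forecasting by a fixed point comes from Kakade and Foster [14] and from Vovk, Takemura and Shafer [23]. The deposits in step 1 are a form of fixed share [11]. Sampling within blocks is used by Awerbuch and Kleinberg [3].

**Lemma 5.2** *Along every play, for every test $a$ and every interval of blocks within one mode,*

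$$\sum\log(1+Z_a)\le\log\big((2|U|+1)M\big)=O(\log N).$$

*Proof.* Since $\hat f\in\mathcal E$, (5.5) shows that step 4 does not increase the sum of the accounts. That sum is therefore at most $(2|U|+1)M$. After the deposit in the first block of the interval, $W_a\ge1$. At the end of the interval, $W_a$ is thus at least the product of the factors $1+Z_a$. ∎

### 5.3 Payoffs in the rigged game

Write $\hat g_u$ for the average of $g_u$ over a block, and put

$$R=\varepsilon M+\varepsilon^{-1}\log N.$$

The rigged blocks form an initial segment of the play, contained in the first mode.

**Lemma 5.3** *Along every play and for every $u$, the sum of $\hat g_u$ over any initial run of rigged blocks is at most $O(R)$.*

*Proof.* We first show that $\Gamma_u(y,f)\le O(\varepsilon)$. From $y=\Psi(y,f)$ and (5.3),

$$\Gamma_u(y,f)\le O(\varepsilon)+(1-\varepsilon|T|)(1-\chi)\sum_ty^1_t(f')\,\|f_t-f'_t\|_1 .$$

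The last term vanishes if $\chi=1$. Otherwise $D<\varepsilon$. Since $(1-\varepsilon|T|)(1-\chi)y^1_t(f')\le y_t$, the term is then at most

$$\sum_ty_t\|f_t-f'_t\|_1\le\sqrt{|B|}\,D=O(\varepsilon).$$

In a noiseless period, $g_u(s,t)\le\gamma_u(t,b)$. So in a block without noisy periods, whatever the order of the actions,

$$\hat g_u\le\Gamma_u(y,\hat f)+O(\varepsilon)=\Gamma_u(y,f)+Z_{a_u}/\varepsilon+O(\varepsilon)\le Z_{a_u}/\varepsilon+O(\varepsilon).$$

At most $K$ rigged blocks contain a noisy period. For them the same bound holds with $2$ added.

Finally, $|Z_{a_u}|=O(\varepsilon)$, and $z\le\log(1+z)+z^2$ for $|z|\le1/2$. Lemma 5.2 gives $\sum Z_{a_u}\le O(\log N+\varepsilon^2M)$, and the claim follows. ∎

**Lemma 5.4** *Against every opponent in the rigged game, the following holds with probability at least $1-3N^{-4}$. For all $u$ and $j$, the sum of $\hat g_u$ over the fair blocks up to block $j$ is at most $O(R)$.*

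*Proof.* In a fair block, let $E$ denote expectation given the past and the opponent's $\ell$ actions in the block. Let $x$ be the frequency of these actions, and let $\beta=x(S\setminus S')$. In the second mode $\beta=0$. All sums below run over an initial run of the fair blocks of one mode.

*Step 1: the sum of $\beta$.* In the first mode, among the $n_t$ periods with action $t$, the expected fraction with an unforgeable signal is $\sum_sx_sQ(B\setminus B_t\mid s,t)$. Summing over $t$ shows that the probability $\rho$ that the block contains such a signal is at least a positive constant times $\beta$.

Let $I$ be the indicator of this event. Since $Ee^{-I}\le e^{-\rho/2}$, the process $\exp\sum(\rho/2-I)$ is a supermartingale. Also $\sum I\le K$. By Ville's inequality, except with probability $N^{-4}$,

$$\sum\beta=O(\log N). \tag{5.6}$$

If $S'$ is empty, then $\beta=1$ and (5.6) already bounds the contribution of this mode. Otherwise choose $x'\in\Delta(S')$ with $\|x-x'\|_1\le2\beta$. Each period of the block receives action $t$ with probability $n_t/\ell$. Therefore

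$$E\hat f=x'Q+O(\beta),\qquad E\hat g_u=g_u(x',y)+O(\varepsilon+\beta). \tag{5.7}$$

*Step 2: the payoff in one block.* If $\chi<1$, then

$$\|f-f'\|\le D/\sqrt\varepsilon=\sqrt{\varepsilon\chi}\le\varepsilon+\chi .$$

Flags are bounded, so $\|f-f'\|=O(\varepsilon+\chi)$ also when $\chi=1$. Moreover $\|y-y^1(f')\|_1=O(\varepsilon+\chi)$. With (5.4) and (5.7), this gives

$$E\hat g_u\le EZ_{a'_u}/\varepsilon+O(\varepsilon+\chi+\beta). \tag{5.8}$$

*Step 3: the test $a^*$.* Write $Z=Z_{a^*}$ and

$$\mu=\frac{\langle f'-f,\ x'Q-f\rangle_y}{\max\{D,\varepsilon\}}.$$

The point $f'$ is the projection of $f$ on the convex set $\mathcal F$, and $x'Q\in\mathcal F$. So the numerator is at least $D^2$. It is at most $\sqrt2\,D$ by the Cauchy–Schwarz inequality. Thus

$$\varepsilon\chi\le\mu\le\sqrt2,\qquad EZ=\alpha\mu+O(\beta).$$

Up to a constant, $Z$ is a sum over the periods of the block. A period with action $t$ and recorded signal $b$ contributes

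$$\frac{\alpha\,y_t\,(f'_t(b)-f_t(b))}{n_t\max\{D,\varepsilon\}}.$$

In absolute value this is at most $c_t=2\alpha\|f'_t-f_t\|/(\ell\max\{D,\varepsilon\})$, and

$$\sum_tn_tc_t^2\le8\alpha^2\chi/\ell=4\alpha^2\varepsilon\chi .$$

Given the order of the actions, the signals are independent. So the conditional variance of $Z$ is at most $\sum_tn_tc_t^2$. By (4.3), the variance of its conditional mean is at most $2\sum_tn_tc_t^2$. Hence $\operatorname{Var}Z\le12\alpha^2\mu$, and $EZ^2\le14\alpha^2\mu+O(\beta)$. Since $\alpha=1/56$,

$$EZ-2EZ^2\ge\alpha\varepsilon\chi/2-O(\beta). \tag{5.9}$$

*Step 4: summation.* For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. So for each test $a$ and each mode,

$$\prod\frac{\exp(EZ_a-2EZ_a^2)}{1+Z_a}$$

is a supermartingale. Apply Ville's inequality to these at most $2(2|U|+1)$ processes, and use Lemma 5.2. Except with probability $N^{-4}$, every test satisfies

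$$\sum(EZ_a-2EZ_a^2)\le O(\log N). \tag{5.10}$$

For $a=a^*$, the bounds (5.6), (5.9) and (5.10) give $\sum\chi=O(\varepsilon^{-1}\log N)$. For $a=a'_u$ we have $|Z_a|=O(\varepsilon)$, so (5.10) gives $\sum EZ_{a'_u}\le O(\log N+\varepsilon^2M)$. Summing (5.8) now yields $\sum E\hat g_u\le O(R)$.

By Azuma's inequality, except with probability $N^{-4}$, all partial sums of $\hat g_u-E\hat g_u$ over fair blocks are at most $O(\sqrt{M\log N})$, for all $u$. Since $\sqrt{M\log N}\le R$, the lemma follows. ∎

### 5.4 Final Step

**Proposition 5.5** *Under (ii) there is $c$ such that, for each $N\ge2$, some pure strategy has the following property. Against every sequence $(s_n)$, with probability at least $1-N^{-3}$,*

$$n\operatorname{dist}(\bar r_n,C)\le c\,N^{2/3}(\log N)^{1/3}\qquad\text{for all }n\le N. \tag{5.11}$$

*Proof.* By enlarging $c$ we may assume that $N$ is large. An incomplete block contributes at most $\ell$ to the sum in (5.1), and

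$$\ell R=O(N/\ell+\ell^2\log N)=O\big(N^{2/3}(\log N)^{1/3}\big).$$

By Lemmas 5.3 and 5.4, for a suitable $c$, (5.11) fails in the rigged game with probability at most $3N^{-4}$. Apply Lemma 4.1 to the indicator of this failure. By (5.2), the resulting pure strategy fails with probability at most $4N^{-4}\le N^{-3}$. ∎

To prove (iii), play these strategies in successive epochs of lengths $2,4,8,\dots$, starting afresh in each. Fix $N\ge2$. The probability that some epoch of length at least $\sqrt N$ fails is at most $\frac87N^{-3/2}\le1/N$. The shorter epochs have total length at most $2\sqrt N$.

By convexity, $n\operatorname{dist}(\bar r_n,C)$ is at most the sum of the corresponding quantities for the epochs up to $n$. Outside the failure event, this sum is $O(n^{2/3}(\log n)^{1/3})$ for every $n\ge N$. Theorem 3.1 is proved. ∎

## 6 An opponent who watches the actions

*Proof of Theorem 3.4(a).* Since $|T|\ge2$ and $\kappa_s\le1$, every $H_{st}$ is positive. Let $\tau$ play a fixed action $t_0$ for $n_0$ periods and then start the given randomized strategy.

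We apply Lemma 4.1 with single periods as stages and with $o$ the identity. Take $\nu_i=\delta_{t_0}$ for $i\le n_0$, and

$$\nu_i(t\mid s)=e^{-H_{st}}/\kappa_s\qquad\text{for }i>n_0 .$$

Declare safe exactly the histories that satisfy (4.1). We can choose $\theta$, with $\log(1/\theta)=O(\log N)$, so that the error in Lemma 4.1 is at most $1/(2N^2)$.

In the rigged game, $\log(\nu/p)$ is a sum of bounded increments

$$\log\nu_i(t_i\mid s_i)-\log Q(b_i\mid s_i,t_i).$$

Given the past and $(s_i,t_i)$, the increment has mean $H_{s_it_0}>0$ if $i\le n_0$. Afterwards it has mean $-\log\kappa_{s_i}\ge0$, however $t_i$ was chosen.

Take $n_0$ to be a large multiple of $\sqrt{N\log N}$. By Azuma's inequality, the history is safe at all times from $n_0$ to $n_0+N$, except with probability $1/(2N^2)$.

If every $\kappa_s<1$, all the means exceed some $\delta>0$. The sum of the first $n$ increments then falls below $\delta n/2$ with probability exponentially small in $n$. In this case a large multiple of $\log N$ suffices for $n_0$.

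Until the first unsafe history after the warm-up, the rigged game coincides with the ordinary game against an informed opponent. Hence $V\le v+1/(2N^2)$, and Lemma 4.1 gives the first claim.

For the last claim, let $X$ be the positive part of the regret, scaled to $[0,1]$. By Rustichini's theorem [20], we can take $v=v_N\to0$. Play the resulting pure strategies in successive epochs, for $N=2,3,\dots$. Total regret is subadditive over epochs because $\Phi_Q$ is concave. The warm-up periods have vanishing frequency, and the conditional expectation of $X$ in epoch $N$ tends to zero. The strong law for bounded martingale differences completes the proof. ∎

*Proof of Theorem 3.4(b).* Let $\kappa=\kappa_{s^0}>1$, and put $y^*_t=e^{-H_{s^0t}}/\kappa$. Choose distinct actions $s^t\ne s^0$, one for each $t\in T$. Define

$$G(s^t,t')=\mathbf 1\{t=t'\}-y^*_t,$$

and let all other rows be zero. Then $xGy^*=0$ for every $x$, so $\Phi_Q\le0$.

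Fix a pure strategy. Let $y_n$ be the conditional law of $t_n$ given the past actions of both players, and write $d(y)=\max_t(y_t-y^*_t)$. The opponent plays $s^0$ with probability $1-\eta$. With probability $\eta$ he plays $s^t$, for a $t$ attaining $d(y_n)$. The expected payoff in period $n$ is then $\eta\,Ed(y_n)$.

We now use the entropy accounting of [9, 18]. Put $e(s,y)=\sum_ty_tH_{st}-H(y)$. The strategy is pure, and $s_i$ is independent of past signals given past actions. The chain rule therefore gives

$$0\le H\big(b_1,\dots,b_n\mid(s_i,t_i)_{i\le n}\big)=\sum_{i\le n}Ee(s_i,y_i)\le\sum_{i\le n}Ee(s^0,y_i)+n\eta\log|B| .$$

We have $e(s^0,y^*)=-\log\kappa$, and $d(y)>0$ for $y\ne y^*$. By continuity and compactness there is $A>0$ such that

$$e(s^0,y)\le-\tfrac12\log\kappa+A\,d(y)\qquad\text{for all }y .$$

Choose $\eta\in(0,1)$ with $\eta\log|B|\le\frac14\log\kappa$. Then the average of $Ed(y_i)$ over $i\le n$ is at least $(\log\kappa)/(4A)$. The expected regret is at least $\eta(\log\kappa)/(4A)$. ∎

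## 7 Conclusion

Against a blind opponent, what a player loses by not randomizing is described by the forgeries of the stage game. He can approach a convex set exactly when, at each flag, one mixed action answers both the mixed actions and the forgeries that produce that flag. When he can, the worst-case exponent is the same as with randomization.

This bears on the ordering of signaling structures by $\Phi_Q$ proposed in [20]. That ordering depends only on which mixed actions the signals distinguish. For a player restricted to pure strategies it also matters which signals can be produced with certainty, and garbling the signals can make him better off.

Two questions remain. For a watching opponent, Theorem 3.4 gives a condition on $Q$ that is sharp when $|S|>|T|$, but it does not decide each pair $(G,Q)$ separately. Also, our strategies come from a fixed point theorem and a probabilistic argument, and we make no claim that they can be computed efficiently.
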